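# Sharp Contamination Thresholds for Perfect Classification of High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Ray Choudhury and Dutta (2022) proved that two weakly dependent populations can be classified perfectly from a fixed training sample as the dimension grows, provided that an average energy distance $\bar\tau_p$ between their marginals stays away from zero. Their theorem needs no moments, but it needs clean data. Under the same assumptions, we obtain perfect classification when an adversary replaces almost half of each training class and also distorts every other observation, including the test point. A tuning-free classifier tolerates any distortion below $\bar\tau_p/6$, and the constant $1/6$ is optimal. We then find the exact threshold for each individual pair of populations, among classifiers that know the pair and treat the coordinates symmetrically. It is a transport distance, and it can be of order $\bar\tau_p^{1/2}$. Without knowing the populations, our second classifier attains half of the threshold for a sample with one observation fewer. Both the factor of two and the loss of one observation are unavoidable.

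## 1 INTRODUCTION

Let $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ be independent samples from distributions $\mathbf F_1$ and $\mathbf F_2$ on $\mathbb R^p$, and put $n=n_1+n_2$. An independent test point $\mathbf Z$ comes from $\mathbf F_j$ with probability $\pi_j>0$. We regard the $n+1$ observations as the rows of an array with $p$ columns. In the high dimension, low sample size (HDLSS) regime, $p\to\infty$ with $n$ fixed, and *perfect classification* means that the probability of mislabeling $\mathbf Z$ tends to zero. This article determines how much of the array can be corrupted before perfect classification is lost.

> *Casewise* contamination replaces a few rows entirely.
>
> *Cellwise* contamination alters a part of every row.

### 1.1 Literature Review

The HDLSS behavior of Euclidean distance classifiers is determined by locations and scales (Hall et al., 2005; Chan and Hall, 2009b; Aoshima and Yata, 2014). Roy, Ray Choudhury and Dutta (2022), henceforth RRD, removed this restriction. They used

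$$h(u,v)=\frac1{2\pi}\sin^{-1}\frac{1+uv}{\sqrt{(1+u^2)(1+v^2)}},\qquad \bar h_p(\mathbf u,\mathbf v)=\frac1p\sum_{k=1}^p h(u_k,v_k),$$

and the separation $\bar\tau_p=\mathrm E[\bar h_p(\mathbf X_1,\mathbf X_2)-2\bar h_p(\mathbf X_1,\mathbf Y_1)+\bar h_p(\mathbf Y_1,\mathbf Y_2)]$. Their main result (Theorem 3.2 there) is that two classifiers $\delta_1,\delta_2$ built from $\bar h_p$ are perfect under the following assumptions.

**A1.** For independent $\mathbf U\sim\mathbf F_j$ and $\mathbf V\sim\mathbf F_{j'}$, with $j,j'\in\{1,2\}$,
$$\sum_{k<k'}\mathrm{Corr}\big(h(U_k,V_k),h(U_{k'},V_{k'})\big)=o(p^2).$$

**A2.** $\liminf_p\bar\tau_p>0$.

We take the correlation with a constant to be zero. Similar theorems are known for generalized distances (Roy, Sarkar, Dutta and Ghosh, 2022), a data-adaptive energy distance (Ray Choudhury et al., 2023) and modified nearest neighbors (Ghosh et al., 2024). Chan and Hall (2009a) treat heavy-tailed location problems. In all these theorems, each observation follows the distribution of its class.

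Nakayama (2026) allows outlying training rows, asymptotically orthogonal to the signal, and finds when they make the linear support vector machine fail. Cellwise outliers were formalized by Alqallaf et al. (2009), and Centofanti et al. (2026) develop discriminant analysis for them.

The link between adversarial distortion and optimal transport is established in work on known class distributions (Bhagoji et al., 2019; Pydi and Jog, 2020). Closest to us are Barni and Tondi (2016, 2018). They characterize the distinguishability of finite-alphabet sources by a transport cost, also when the training sequence is corrupted. Their symbols are i.i.d., so one long sequence reveals its source. Here every coordinate has its own two unknown marginals, and none of them can be estimated consistently.

### 1.2 Motivation

**Example 1.** $X_{1k}\overset{i.i.d.}{\sim}C(\theta,1)$ and $Y_{1k}\overset{i.i.d.}{\sim}C(-\theta,1)$, where $C(\mu,1)$ is the Cauchy distribution with location $\mu$ and unit scale, and $\theta>0$ is small.

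Both A1 and A2 hold. Nevertheless, one bad training row can make $\delta_1$ and $\delta_2$ misclassify a point from the first class with probability tending to one. They can also be defeated by replacing a fraction of order $\theta^2$ of the entries of $\mathbf Z$. We will see that a fraction of order $\theta$ can be tolerated in every row (Proposition 3.6).

### 1.3 Our Contribution

We strengthen the conclusion of the RRD theorem, with no added assumption on the populations, and prove that the new conclusions are sharp.

- Two new classifiers $\delta_3$ and $\delta_4$ are perfect under simultaneous casewise and cellwise contamination (Theorem 3.2).
- For every pair satisfying A1, we find the exact distortion threshold for coordinate-symmetric classifiers (Theorem 3.3).
- The guarantee of $\delta_4$ relative to this threshold is optimal (Theorem 3.4), and so is the guarantee of $\delta_3$ relative to $\bar\tau_p$ (Theorem 3.5).

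Section 2 gives the model and the classifiers. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Supplementary A.

## 2 METHODOLOGY

Put $g(u)=\frac12+\frac1\pi\tan^{-1}u$. The argument of $\sin^{-1}$ in $h$ equals $\cos(\tan^{-1}u-\tan^{-1}v)$, so

$$h(u,v)=\tfrac14-\tfrac12|g(u)-g(v)|.\tag{2.1}$$

We measure distortion on the same scale. Fix a continuous metric $\rho$ on $[0,1]$ with $|s-t|\le\rho(s,t)\le1$. The *default* is $\rho(s,t)=|s-t|$. Let

$$\bar\rho(\mathbf u,\mathbf v)=\frac1p\sum_{k=1}^p\rho\big(g(u_k),g(v_k)\big).$$

For $\mathbf b=(b_1,b_2)$ and $\varepsilon\ge0$, a $(\mathbf b,\varepsilon)$*-adversary* knows the populations, the classifier, the clean array and the label of $\mathbf Z$, and may randomize. It replaces up to $b_j$ training rows of class $j$ by arbitrary vectors. It moves each of the other rows, including $\mathbf Z$, by at most $\varepsilon$ in $\bar\rho$. We call these other rows *retained*.

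In particular, the adversary may overwrite any $\lfloor\varepsilon p\rfloor$ entries of every row. With the default $\rho$, it may instead shift all entries by amounts up to $\pi\varepsilon$. The observed rows therefore need not be independent or satisfy A1.

Let $\Delta(\delta;\mathbf b,\varepsilon)$ be the supremum, over such adversaries, of the misclassification probability of $\delta$. We say that $\delta$ *tolerates* $(\mathbf b,\varepsilon)$ if $\Delta(\delta;\mathbf b,\varepsilon)\to0$ as $p\to\infty$. Tolerating $(\mathbf 0,0)$ is ordinary perfect classification. Throughout,

$$m_j=n_j-2b_j,$$

and we assume $m_1,m_2\ge2$ except in Theorem 3.5(c). Classifiers are always applied to the observed rows.

### 2.1 A Classifier Based on Repeated Medians

Let $w(\mathbf u,\mathbf v;\mathbf z)=\bar h_p(\mathbf u,\mathbf v)-\bar h_p(\mathbf u,\mathbf z)-\bar h_p(\mathbf v,\mathbf z)$. The classifier $\delta_1$ averages $w$ over the pairs within each class and selects the class with the smaller average. We use instead the repeated median of Siegel (1982):

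$$R_1(\mathbf z)=\operatorname*{med}_{i}\ \operatorname*{med}_{i'\ne i}\ w(\mathbf X_i,\mathbf X_{i'};\mathbf z),\qquad R_2(\mathbf z)=\operatorname*{med}_{i}\ \operatorname*{med}_{i'\ne i}\ w(\mathbf Y_i,\mathbf Y_{i'};\mathbf z).$$

The median of an even number of values is the midpoint of the middle two. Set $\delta_3(\mathbf z)=1$ if $R_2(\mathbf z)>R_1(\mathbf z)$, and $\delta_3(\mathbf z)=2$ otherwise. This rule uses neither $\mathbf b$ nor $\varepsilon$.

### 2.2 A Transport Measure of Separation

The quantity $\bar\tau_p$ is quadratic in the difference between the marginals, and it can greatly understate the cost of hiding that difference. To capture this cost, we look at whole columns.

Let $\mathcal P$ be the set of distributions on $[0,1]$, with the Wasserstein distance $W_\rho$ for the cost $\rho$. After applying $g$, summarize a column by its test entry and the empirical distributions of its two groups of training entries. The summary lies in the compact space $\Omega=[0,1]\times\mathcal P\times\mathcal P$. Let $d_0,d_1,d_2$ denote the distances $\rho,W_\rho,W_\rho$ in the three components. For distributions $M,M'$ on $\Omega$, define

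$$\mathcal W(M,M')=\min_{\Gamma}\ \max_{r=0,1,2}\int d_r\,d\Gamma,$$

where $\Gamma$ ranges over their couplings. The minimum exists by compactness, and gluing couplings gives the triangle inequality.

Let $M_j(a,c)$ be the law of the summary of a uniformly chosen clean column, when the training sizes are $a,c\ge1$ and $\mathbf Z\sim\mathbf F_j$. Put

$$D_p(a,c)=\mathcal W\big(M_1(a,c),M_2(a,c)\big),$$
$$D_p=D_p(m_1,m_2),\qquad D_p^-=\min\{D_p(m_1-1,m_2),\,D_p(m_1,m_2-1)\}.$$

Like $\bar\tau_p$, these quantities depend on the populations only through their one-dimensional marginals. Let $\bar W_p$ be the average over $k$ of the $W_\rho$-distance between the laws of $g(X_{1k})$ and $g(Y_{1k})$.

**Lemma 2.1.** *We have*
$$\bar\tau_p/2\le D_p^-\le D_p\le\bar W_p\qquad\text{and}\qquad D_p-D_p^-\le 2/\min\{m_1,m_2\}.$$
*For the default $\rho$, $\bar W_p\le\bar\tau_p^{1/2}$. If the marginals of each class do not vary with $k$, then $D_p^-=D_p=\bar W_p$.*

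#### 2.2.1 A Classifier Based on $D_p$

The idea is that putting a training row in the place of $\mathbf Z$ hardly changes the distribution of the columns when that row belongs to the class of $\mathbf Z$.

For sets $A,B$ of row indices from the two classes, let $\widehat M(\mathbf v;A,B)$ be the empirical distribution of the $p$ column summaries formed from these rows, with $\mathbf v$ as the test row. For $|A|=m_1$ and $|B|=m_2$, define

$$S_1(A,B)=\frac1{m_1}\sum_{i\in A}\mathcal W\big(\widehat M(\mathbf z;A\setminus i,B),\ \widehat M(\mathbf X_i;A\setminus i,B)\big),$$
$$S_2(A,B)=\frac1{m_2}\sum_{i\in B}\mathcal W\big(\widehat M(\mathbf z;A,B\setminus i),\ \widehat M(\mathbf Y_i;A,B\setminus i)\big).$$

For a function $f$ of such pairs $(A,B)$, let

$$\operatorname{trim}(f)=\max_{|A'|=n_1-b_1,\ |B'|=n_2-b_2}\ \ \min_{A\subseteq A',\,B\subseteq B'}f(A,B).$$

Set $\delta_4(\mathbf z)=1$ if $\operatorname{trim}(S_2-S_1)>0$, and $\delta_4(\mathbf z)=2$ otherwise. This rule uses $\mathbf b$ but not $\varepsilon$.

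The *oracle* version $\delta_4^0$ knows the populations. It is defined in the same way, with $S_j(A,B)$ replaced by $\mathcal W(\widehat M(\mathbf z;A,B),M_j(m_1,m_2))$.

## 3 ASYMPTOTIC PROPERTIES

We keep $n_1,n_2$ and $\mathbf b$ fixed in the theorems of Section 3.1, and let them vary with $p$ in Section 3.2.

### 3.1 Asymptotic Behavior in HDLSS Settings

For $\mathbf U\sim\mathbf F_j$, put $c^{(j)}_{kk'}(s,t)=\mathrm{Cov}(\mathrm I[g(U_k)\le s],\mathrm I[g(U_{k'})\le t])$, and let

$$\kappa_p^2=\max_{j=1,2}\ \frac1{p^2}\sum_{k,k'=1}^p\big\|c^{(j)}_{kk'}\big\|^2_{L^2([0,1]^2)}.$$

Although A1 concerns the single function $h$, it forces the whole empirical distribution of the columns to concentrate.

**Lemma 3.1.** *(a) A1 implies $\kappa_p\to0$.*

*(b) Suppose that $\kappa_p\to0$ and that $n_1/m_1$ and $n_2/m_2$ are bounded. For clean data with $\mathbf Z\sim\mathbf F_j$, the maxima over $|A|=m_1$, $|B|=m_2$ of*
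$$\mathcal W\big(\widehat M(\mathbf Z;A,B),M_j(m_1,m_2)\big),$$
$$\frac1{m_1}\sum_{i\in A}\mathcal W\big(\widehat M(\mathbf Z;A\setminus i,B),M_j(m_1-1,m_2)\big),$$
$$\frac1{m_1}\sum_{i\in A}\mathcal W\big(\widehat M(\mathbf X_i;A\setminus i,B),M_1(m_1-1,m_2)\big)$$
*tend to zero in probability. The same holds with the roles of the two classes exchanged.*

#### 3.1.1 Perfect Classification Under Contamination

**Theorem 3.2.** *Suppose that A1 holds and $n_j\ge2b_j+2$ for $j=1,2$. Then*

*(a) $\delta_3$ tolerates $(\mathbf b,\varepsilon)$ whenever $\varepsilon<\frac16\liminf_p\bar\tau_p$;*

*(b) $\delta_4$ tolerates $(\mathbf b,\varepsilon)$ whenever $\varepsilon<\frac14\liminf_pD_p^-$.*

Under A2, both bounds are positive by Lemma 2.1. The case $\mathbf b=\mathbf 0$, $\varepsilon=0$ gives the conclusion of the RRD theorem for the new classifiers.

Call a classifier *symmetric* if permuting the columns of the array leaves its output unchanged. All the classifiers defined above are symmetric. A symmetric rule may be designed for a given pair of populations, but it must learn from the data which column is which.

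**Theorem 3.3.** *Suppose that A1 holds, and let $D=\liminf_pD_p$.*

*(a) If $\varepsilon<D/2$, then $\delta_4^0$ tolerates $(\mathbf b,\varepsilon)$.*

*(b) If $\varepsilon>D/2$, then every symmetric classifier $\delta$, even one depending on $\mathbf F_1,\mathbf F_2,\mathbf b$ and $\varepsilon$, satisfies $\limsup_p\Delta(\delta;\mathbf b,\varepsilon)\ge\min\{\pi_1,\pi_2\}$.*

Thus each replaced row costs exactly two rows of its class. Together with Lemma 2.1, the theorem also gives a converse to the RRD theorem.

> Under A1 and with the default $\rho$, a symmetric classifier can tolerate some $\varepsilon>0$ if and only if A2 holds.

#### 3.1.2 Optimality of $\delta_3$ and $\delta_4$

In this subsection, classifiers need not be symmetric, but they may not depend on the populations. The guarantee of $\delta_4$ differs from that of the oracle in two ways: $1/2$ becomes $1/4$, and $D_p$ becomes $D_p^-$. Neither difference can be removed.

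**Theorem 3.4.** *(a) For every $c>1/4$, there is an $\varepsilon>0$ such that every classifier fails to tolerate $(\mathbf b,\varepsilon)$ for some pair of product distributions with $\varepsilon<c\liminf_pD_p^-$.*

*(b) With $D_p$ in place of $D_p^-$, the same is true for every $c>0$.*

Next we take the worst case over the class considered by RRD. For $0<\tau<1$, let $\varepsilon^*(\tau)$ be the supremum of those $\varepsilon$ for which one classifier tolerates $(\mathbf b,\varepsilon)$ for all pairs satisfying A1 and $\liminf_p\bar\tau_p\ge\tau$.

**Theorem 3.5.** *(a) For all $m_1,m_2\ge2$,*
$$\frac\tau6\le\varepsilon^*(\tau)\le\frac{\tau}{6-2\sqrt\tau}.$$

*(b) If $m_1=m_2=2$ and $\tau\le9/16$, then $\varepsilon^*(\tau)=\tau/6$.*

*(c) Suppose that $n_j\le2b_j+1$ for some $j$, and let $c>0$. No classifier tolerates $(\mathbf b,\varepsilon)$ for all pairs of product distributions and all $\varepsilon<c\liminf_p\bar\tau_p$.*

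So the constant $1/6$ in Theorem 3.2(a) cannot be increased at any sample size, and the condition $n_j\ge2b_j+2$ cannot be relaxed.

#### 3.1.3 Comparison With Earlier Classifiers

Call a classifier *sign invariant* if multiplying any column by $-1$ leaves its output unchanged. This class contains $\delta_1,\delta_2,\delta_3$ and the classifiers of Ray Choudhury et al. (2023). It also contains every rule that uses the rows only through their coordinatewise absolute differences.

**Proposition 3.6.** *Consider Example 1.*

*(a) Let $n_2\ge4$ and let $\theta$ be small enough. If $\mathbf Z\sim\mathbf F_1$ and $\mathbf Y_1$ is replaced by $\mathbf Z$, then $\delta_1$ and $\delta_2$ err with probability tending to one.*

*(b) If $\varepsilon>2n\theta^2/\pi^2$, then every sign invariant $\delta$ has $\liminf_p\Delta(\delta;\mathbf 0,\varepsilon)\ge\min\{\pi_1,\pi_2\}$. The adversary only needs to overwrite entries of $\mathbf Z$.*

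*(c) $\delta_4$ tolerates $(\mathbf b,\varepsilon)$ whenever $\varepsilon<\tan^{-1}(\theta/2)/(2\pi)$.*

The ratio of the level in (c) to the level in (b) is unbounded as $\theta\to0$.

### 3.2 Asymptotic Properties for Increasing Sample Size

Let $K=\max_j\,n_j(n_j-1)/\{m_j(m_j-1)\}$. This is bounded whenever the fractions $b_j/n_j$ stay below a constant smaller than $1/2$.

**Theorem 3.7.** *(a) For all $p$, all populations and all $\varepsilon<\bar\tau_p/6$,*
$$\Delta(\delta_3;\mathbf b,\varepsilon)\le\frac{216\,K\,\kappa_p(\kappa_p+\bar\tau_p)}{(\bar\tau_p-6\varepsilon)^2}.$$

*(b) Theorems 3.2 and 3.3(a) remain true when $n_1,n_2$ and $\mathbf b$ vary with $p$ in any way that keeps $K$ bounded.*

No relation between $n$ and $\log p$ is needed. If $m_1,m_2\to\infty$, then $D_p-D_p^-\to0$, so $\delta_4$ attains $\frac14\liminf_p D_p$. Part (a) also covers vanishing signals. For independent coordinates $\kappa_p\le p^{-1/2}$, so with bounded $K$ it suffices that $\sqrt p\,\bar\tau_p\to\infty$ and $\limsup_p\varepsilon/\bar\tau_p<1/6$.

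### 3.3 Computational Complexity

The classifier $\delta_3$ needs $O(n^2p)$ operations, the same order as $\delta_1$ and $\delta_2$. Each distance $\mathcal W$ in $\delta_4$ is a linear program with $p^2+1$ variables. When $\mathbf b=\mathbf 0$, there are $n$ such programs. In general, the direct evaluation of $\delta_4$ is polynomial in $p$ and may be exponential in $n$.

## 4 CONCLUDING REMARKS

Assumptions A1 and A2 suffice for perfect classification under adversarial contamination of both rows and cells. The worst-case tolerance is governed by $\bar\tau_p$, and the tolerance for a given pair of populations by $D_p$.

All our guarantees cover adversaries that only overwrite entries, and the attacks in Theorems 3.4 and 3.5 are of this kind. The attack in Theorem 3.3(b) uses the full $\bar\rho$-budget, so exactness of $D/2$ is claimed for that budget only. Outside the range of Theorem 3.5(b), we determine $\varepsilon^*(\tau)$ up to a factor $1+O(\sqrt\tau)$. The study is theoretical, and we give no convergence rate for $\delta_4$. A version of $\delta_4$ that is as fast as $\delta_3$ would be of practical interest.

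# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

Define $\phi(u)\in L^2[0,1]$ by $\phi(u)(s)=\mathrm I[g(u)\le s]-\frac12$, and put $\Phi(\mathbf u)=p^{-1/2}(\phi(u_k))_{k\le p}$. By (2.1),
$$h(u,v)=\langle\phi(u),\phi(v)\rangle,\qquad \bar h_p(\mathbf u,\mathbf v)=\langle\Phi(\mathbf u),\Phi(\mathbf v)\rangle.$$
Let $\mu_j$ and $C_j$ be the mean and covariance operator of $\Phi$ under $\mathbf F_j$, and let $F_{j,k}$ be the $k$-th marginal distribution function of $\mathbf F_j$. Then

$$\bar\tau_p=\|\mu_1-\mu_2\|^2=\frac1p\sum_k\int(F_{1,k}-F_{2,k})^2\,dg,\qquad \|C_j\|_{\rm op}\le\|C_j\|_{\rm HS}\le\kappa_p.\tag{A.1}$$

**Lemma A.1.** *Let $H_j(a,c)$ be the law on $[0,1]^{1+a+c}$ of a uniformly chosen $g$-transformed column, with training sizes $a,c$ and $\mathbf Z\sim\mathbf F_j$. There is a coupling of $H_1(a,c)$ and $H_2(a,c)$ under which every entry has expected $\rho$-cost at most $D_p(a,c)$.*

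**Proof.** Draw two summaries from an optimal coupling. By Birkhoff's theorem, $W_\rho$ between two empirical measures of the same size is attained by a matching. Within each class, match the atoms optimally and list the matched pairs in uniformly random order. By exchangeability within classes, the two resulting columns have laws $H_1(a,c)$ and $H_2(a,c)$. The test entry has expected cost $\mathrm E\,d_0$, and each entry of class $r$ has expected cost $\mathrm E\,d_r$. □

### Proof of Lemma 2.1

On $\Omega$, let $f(z,P,Q)=\frac12\int|z-x|\,d(Q-P)(x)$. By (2.1),
$$\int f\,dM_1(a,c)-\int f\,dM_2(a,c)=\bar\tau_p.$$
Between two points, $f$ changes by at most $d_0+\frac12d_1+\frac12d_2$. Hence $\bar\tau_p\le2D_p(a,c)$.

Deleting one training entry from the coupling in Lemma A.1 gives $D_p^-\le D_p$. Deleting one of $m$ atoms moves an empirical measure by at most $1/m$ in total variation, and hence in $W_\rho$. The triangle inequality then bounds $D_p-D_p^-$ as stated.

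To see that $D_p\le\bar W_p$, use the same coordinate and the same training entries in both columns, and couple the test entries optimally. For the default $\rho$, we have $\bar W_p=p^{-1}\sum_k\int|F_{1,k}-F_{2,k}|\,dg\le\bar\tau_p^{1/2}$ by (A.1). Finally, if the marginals do not vary with $k$, every coupling has $\mathrm E\,d_0\ge\bar W_p$. □

### Proof of Lemma 3.1

(a) Let $\mathbf U,\mathbf V\sim\mathbf F_j$ be independent. Put $\nu_k=\mathrm E\phi(U_k)$, $\xi_k=\phi(U_k)-\nu_k$ and $\xi_k'=\phi(V_k)-\nu_k$. Then
$$h(U_k,V_k)-\mathrm Eh(U_k,V_k)=\langle\nu_k,\xi_k+\xi_k'\rangle+\langle\xi_k,\xi_k'\rangle.$$
Every linear term is uncorrelated with every bilinear term, and
$$\mathrm E\big[\langle\xi_k,\xi_k'\rangle\langle\xi_{k'},\xi_{k'}'\rangle\big]=\|c^{(j)}_{kk'}\|^2.$$
Let $\sigma_k\le1/4$ be the standard deviation of $h(U_k,V_k)$. If $\sigma_k=0$, then $c^{(j)}_{kk}=0$, so $\xi_k=0$ almost surely and coordinate $k$ can be omitted. Therefore
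$$p+2\sum_{k<k'}\mathrm{Corr}\big(h(U_k,V_k),h(U_{k'},V_{k'})\big)\ge\mathrm{Var}\Big(\sum_{k:\sigma_k>0}\frac{h(U_k,V_k)}{\sigma_k}\Big)\ge16\sum_{k,k'}\|c^{(j)}_{kk'}\|^2 .$$
The left side is $o(p^2)$ by A1.

(b) *Step 1: a variance bound.* For distinct clean rows $\mathbf U_1,\dots,\mathbf U_q$ and positive integers $a_l$, let
$$S=\frac1p\sum_k\prod_{l=1}^qg(U_{lk})^{a_l}.$$
The rows are independent and all factors lie in $[0,1]$. So the covariance of the $k$-th and $k'$-th products is at most $\sum_l|\mathrm{Cov}(g(U_{lk})^{a_l},g(U_{lk'})^{a_l})|$ in absolute value. If $\mathbf U_l\sim\mathbf F_j$, the $l$-th covariance equals
$$a_l^2\iint(st)^{a_l-1}c^{(j)}_{kk'}(s,t)\,ds\,dt.$$
The Cauchy–Schwarz inequality now gives

$$\mathrm{Var}(S)\le\kappa_p\sum_la_l^2.\tag{A.2}$$

*Step 2: reduction to finitely many functions.* Call
$$f(z,P,Q)=z^{a_0}\prod_{l=1}^r\int x^{a_l}dP(x)\prod_{l=1}^s\int y^{a'_l}dQ(y)$$
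a monomial, where the exponents are nonnegative integers. By the Stone–Weierstrass theorem, monomials span a dense subspace of $C(\Omega)$.

The distance $\mathcal W$ is at most the Wasserstein distance for $d_0+d_1+d_2$. By Kantorovich–Rubinstein duality, the latter is a supremum over the 1-Lipschitz functions vanishing at a fixed point. These form a compact subset of $C(\Omega)$. Hence, for each $\eta>0$, there are a finite set $\mathcal F_\eta$ of monomials and a constant $C_\eta$ such that, for all $M,M'$,

$$\mathcal W(M,M')\le\eta+C_\eta\sum_{f\in\mathcal F_\eta}\Big|\int f\,d(M-M')\Big|.\tag{A.3}$$

*Step 3: uniformity over subsets.* Fix a monomial $f$ and consider the third quantity in the lemma. The integral $\int f\,d\widehat M(\mathbf X_i;A\setminus i,B)$ is an average of variables $S_{\mathbf t}$ indexed by $\mathbf t\in\{i\}\times(A\setminus i)^r\times B^s$. After repeated rows are merged, each $S_{\mathbf t}$ has the form in Step 1. The expectation of the integral is $\int f\,dM_1(m_1-1,m_2)$.

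For every $A$ and $B$, the average over $i\in A$ of the absolute deviation from this expectation is at most
$$\frac1{m_1(m_1-1)^rm_2^s}\sum_{\mathbf t\in\{1,\dots,n_1\}^{1+r}\times\{1,\dots,n_2\}^s}|S_{\mathbf t}-\mathrm ES_{\mathbf t}|.$$
This bound is free of $A$ and $B$. Its expectation is $O(\kappa_p^{1/2})$ by (A.2), because $n_j/(m_j-1)\le2n_j/m_j$ is bounded. Apply (A.3), let $p\to\infty$, and then let $\eta\to0$. The other quantities are handled by the same argument with $\mathbf Z$ or $\mathbf Y_i$ as the test row. □

### Proof of Theorems 3.2(a) and 3.7(a)

Take $\mathbf Z\sim\mathbf F_1$; the other case is symmetric. In terms of the clean test point, put
$$\zeta=\Phi(\mathbf Z)-\mu_1,\qquad v_j=\|\mu_j\|^2-2\langle\mu_j,\Phi(\mathbf Z)\rangle.$$
Then $v_2-v_1=\bar\tau_p-2\langle\mu_2-\mu_1,\zeta\rangle$, so

$$\mathrm E(v_2-v_1-\bar\tau_p)^2\le4\kappa_p\bar\tau_p.\tag{A.4}$$

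Let $\mathbf U,\mathbf U'$ be two clean rows of class $j$, with $\xi=\Phi(\mathbf U)-\mu_j$ and $\xi'=\Phi(\mathbf U')-\mu_j$. We have
$$w(\mathbf U,\mathbf U';\mathbf Z)-v_j=\langle\xi,\xi'\rangle+\langle\mu_j-\mu_1-\zeta,\ \xi+\xi'\rangle.$$
The second moment of this difference is

$$\|C_j\|_{\rm HS}^2+2\operatorname{tr}(C_jC_1)+2\langle\mu_j-\mu_1,C_j(\mu_j-\mu_1)\rangle\le3\kappa_p^2+2\kappa_p\bar\tau_p.\tag{A.5}$$

Let $\gamma=\bar\tau_p-6\varepsilon>0$. Call an ordered pair of rows in class $j$ *atypical* if its clean score $w$ differs from $v_j$ by at least $\gamma/3$. By (2.1), contamination changes $\bar h_p$ between two retained rows by at most $\varepsilon$. It therefore changes the score of a retained pair by at most $3\varepsilon$. So a retained pair that is not atypical has its observed score in
$$J_j=(v_j-3\varepsilon-\gamma/3,\ v_j+3\varepsilon+\gamma/3).$$

If a median lies outside an interval, then at least half of the values do. Suppose that the observed $R_j$ lies outside $J_j$. Then at least $n_j/2-b_j=m_j/2$ retained rows have their inner median outside $J_j$. Each of these rows has at least $(n_j-1)/2-b_j=(m_j-1)/2$ retained partners with a score outside $J_j$. Thus there are at least $m_j(m_j-1)/4$ atypical ordered pairs.

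This last event depends on the clean data only. By (A.5) and Markov's inequality, its probability is at most $36K(3\kappa_p^2+2\kappa_p\bar\tau_p)/\gamma^2$.

If $R_1\in J_1$, $R_2\in J_2$ and $v_2-v_1\ge\bar\tau_p-\gamma/3$, then $R_2>R_1$. Using (A.4), the error probability is at most
$$\frac{72K(3\kappa_p^2+2\kappa_p\bar\tau_p)+36\kappa_p\bar\tau_p}{\gamma^2}\le\frac{216K\kappa_p(\kappa_p+\bar\tau_p)}{\gamma^2}.$$
This proves Theorem 3.7(a). With Lemma 3.1(a), it gives Theorem 3.2(a) whenever $K$ is bounded. □

### Proof of Theorems 3.2(b), 3.3(a) and 3.7(b)

We use the triangle inequality as in the theory of minimum distance methods (Donoho and Liu, 1988). Assume only that $K$ is bounded. Since $(n_j/m_j)^2\le K$, Lemma 3.1(b) applies.

Call $(A,B)$ retained if all its rows are retained. For every $f$,

$$\min_{(A,B)\text{ retained}}f(A,B)\le\operatorname{trim}(f)\le\max_{(A,B)\text{ retained}}f(A,B).\tag{A.6}$$

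For the first inequality, choose $A'$ and $B'$ among the retained rows. For the second, note that any $n_j-b_j$ rows of class $j$ include at least $m_j$ retained rows.

Let $(A,B)$ be retained. Coupling each column with its own clean version shows that every measure $\widehat M$ occurring in $S_1$ and $S_2$ is within $\mathcal W$-distance $\varepsilon$ of its clean counterpart. If $\mathbf Z\sim\mathbf F_1$, Lemma 3.1(b) then gives
$$S_1(A,B)\le2\varepsilon+o_P(1),\qquad S_2(A,B)\ge D_p(m_1,m_2-1)-2\varepsilon-o_P(1).$$
The remainders depend only on the clean data, and not on $(A,B)$. By (A.6),
$$\operatorname{trim}(S_2-S_1)\ge D_p^--4\varepsilon-o_P(1).$$
If $\mathbf Z\sim\mathbf F_2$, the same argument gives $\operatorname{trim}(S_2-S_1)\le-D_p^-+4\varepsilon+o_P(1)$. This proves Theorem 3.2(b).

For the oracle, let $(A,B)$ again be retained. The distance to the law $M_j(m_1,m_2)$ of the correct class is at most $\varepsilon+o_P(1)$. The distance to the other law is at least $D_p-\varepsilon-o_P(1)$. Now (A.6) proves Theorem 3.3(a). Together with the preceding proof, this also establishes Theorem 3.7(b). □

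### Proof of Theorem 3.3(b)

Call the test row and the first $m_j$ rows of each class the *shared* rows. Pass to a subsequence along which $D_p\to D$ and the couplings of Lemma A.1, for sizes $(m_1,m_2)$, converge weakly to some $\Gamma$. Under $\Gamma$, each entry has expected cost at most $D$. Let $H_1,H_2$ be the marginals of $\Gamma$.

Fix $\eta\in(0,1)$ with $D/2+2\eta<\varepsilon$. Partition $[0,1]^{1+m_1+m_2}$ into boxes $E_1,\dots,E_L$ whose sides have $\rho$-diameter at most $\eta$ and whose relative boundaries are null for $H_1$ and $H_2$.

Draw two independent clean arrays, with the test point of array $j$ taken from $\mathbf F_j$. By (A.2) and the density of polynomials, the empirical law of the transformed shared part of the columns of array $j$ converges weakly to $H_j$, in probability. Hence the fraction of its columns in $E_r$ tends to $H_j(E_r)$.

With probability tending to one, we can therefore form disjoint groups of column pairs as follows. For each $(r,s)$, pair
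$$2\big\lfloor(1-\eta)\,p\,\Gamma(E_r\times E_s)/2\big\rfloor$$
columns of array 1 lying in $E_r$ with equally many columns of array 2 lying in $E_s$. At most $\eta p+2L^2$ columns of each array remain, and we pair them arbitrarily.

Build one new column from each pair. In each group $(r,s)$, copy the shared entries from array 1 for half of the pairs and from array 2 for the other half. For the remaining pairs, copy them from array 1. Of the other $2b_j$ entries of class $j$, always copy the first $b_j$ from array 1 and the last $b_j$ from array 2.

In any shared row, the cost of a pair in group $(r,s)$ exceeds the infimum of that row's cost over $E_r\times E_s$ by at most $2\eta$. List the new columns in the order of array $j$. Each shared row is then within $\bar\rho$-distance
$$\tfrac12(D+2\eta)+\eta+2L^2/p$$
of its version in array $j$, and this is below $\varepsilon$ for large $p$. At most $b_1$ and $b_2$ further rows of the two classes differ from array $j$.

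So a $(\mathbf b,\varepsilon)$-adversary that is given array $j$ can simulate the other array and output the new one. If the pairing is impossible, it does nothing. With probability tending to one, the outputs for $j=1$ and $j=2$ differ only in the order of their columns, and a symmetric classifier gives them the same label. Its two conditional error probabilities thus sum to at least $1-o(1)$ along the subsequence. □

### A Lemma for the Remaining Lower Bounds

For a sequence $(P_k,Q_k)\in[0,1]^2$, consider product populations whose $k$-th coordinate takes the values $k$ and $-k$. The probability of $k$ is $P_k$ in class 1 and $Q_k$ in class 2. We code the two values as the bits 1 and 0. Say that the pair of populations has *type* $\Pi$ if the empirical law of $(P_k,Q_k)_{k\le p}$ converges weakly to $\Pi$.

Since $g(k)\to1$ and $g(-k)\to0$, a pair of type $\Pi$ satisfies

$$\bar\tau_p\to\mathrm E_\Pi(P-Q)^2,\qquad\liminf_pD_p(a,c)\ge\max\Big\{|\mathrm E_\Pi(P-Q)|,\ \frac{|\mathrm E_\Pi[(P-Q)P^aQ^c]|}{a+c+1}\Big\}.\tag{A.7}$$

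The limit follows from (A.1). The two lower bounds follow by applying the coupling of Lemma A.1 to the test entry and to the product of all entries.

Put $r_i=\max\{m_i,0\}$. A *short column* consists of the test bit and the first $r_i$ bits of each class $i$. Given distributions $\Pi_1,\Pi_2$ on $[0,1]^2$, let $N_j$ be the law of a short column when $(P,Q)\sim\Pi_j$ and the test bit belongs to class $j$.

**Lemma A.2.** *Suppose that a law $N$ can be coupled with $N_j$ so that each bit differs with probability at most $e_j$, for $j=1,2$. Let $\varepsilon_j>e_j$. For every classifier, there are $j\in\{1,2\}$ and a pair of type $\Pi_j$ for which the classifier does not tolerate $(\mathbf b,\varepsilon_j)$.*

**Proof.** Split the rows outside the short column into two sets $I_1,I_2$, each containing at most $b_i$ rows of class $i$.

In experiment $j$, draw the $(P_k,Q_k)$ independently from $\Pi_j$, and take $\mathbf Z$ from class $j$. The adversary uses the given coupling to transform each short column, independently, into one with law $N$. It leaves the rows in $I_j$ unchanged. Let $\Lambda_j(\cdot\mid y)$ be the conditional law, in this experiment, of the $I_j$-bits of a column given its transformed short column $y$. The adversary fills the rows in $I_{3-j}$ using $\Lambda_{3-j}(\cdot\mid y)$.

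In both experiments, the resulting bit columns are i.i.d. with law $N(y)\Lambda_1(\cdot\mid y)\Lambda_2(\cdot\mid y)$. By the law of large numbers, the probability that more than $\varepsilon_jp$ bits change in some retained row tends to zero. On that event, the adversary leaves the array unchanged.

Let $\alpha_{j,p}$ be the error probability in experiment $j$, conditional on the parameter sequence. Then $\mathrm E\alpha_{1,p}+\mathrm E\alpha_{2,p}\ge1-o(1)$. By the reverse Fatou lemma, $\mathrm E\limsup_p\alpha_{j,p}\ge1/2$ for some $j$. Almost every sequence in that experiment has type $\Pi_j$, so some sequence of this type has $\limsup_p\alpha_{j,p}\ge1/2$. □

### Proof of Theorem 3.4

(a) Let $\Pi_1$ and $\Pi_2$ be the point masses at $(3/8,7/8)$ and $(1/8,5/8)$. Under $N$, let the bits be independent, with mean $2/8$ in class 1, mean $6/8$ in class 2 and mean $4/8$ for the test bit. Then $e_1=e_2=1/8$, and (A.7) gives $\liminf_pD_p^-\ge1/2$ for both types. Apply Lemma A.2 with $\varepsilon_1=\varepsilon_2\in(1/8,c/2)$.

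(b) Put $\ell=m_1+m_2+1$, and let $V$ be uniform on $[1/4,3/4]$. Let $\psi$ be a polynomial of degree $\ell-1$ that is orthogonal, under the law of $V$, to all polynomials of lower degree. Then $c_0=\mathrm E[\psi(V)V^{\ell-1}]\ne0$. For small $t>0$, let $\Pi_j$ be the law of
$$P=V+t\beta_j\psi(V),\qquad Q=V+t(\beta_j-1)\psi(V),$$
where $\beta_1=m_2/\ell$ and $\beta_2=(m_2+1)/\ell$.

Select $i$ bits of class 1 and $i'$ bits of class 2, with $i+i'\ge1$, counting the test bit in its own class. Under $N_j$, they all equal one with probability
$$\mathrm E[P^iQ^{i'}]=\mathrm EV^{i+i'}+t\{(i+i')\beta_j-i'\}\,\mathrm E[\psi(V)V^{i+i'-1}]+O(t^2).$$
If $i+i'<\ell$, the linear term vanishes by orthogonality. If $i+i'=\ell$, then $i'=m_2+j-1$, and it vanishes by the choice of $\beta_j$.

By inclusion–exclusion, $N_1$ and $N_2$ are within $O(t^2)$ in total variation of their common value $N$ at $t=0$. Thus $e_j=O(t^2)$. On the other hand, (A.7) gives $\liminf_pD_p\ge t|c_0|/\ell-O(t^2)$ for both types. For small $t$, there is an $\varepsilon$ above $\max_je_j$ and below $c$ times this lower bound. Lemma A.2 completes the proof. □

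### Proof of Theorem 3.5

The lower bound $\tau/6$ is Theorem 3.2(a).

(a) Put $u=\sqrt\tau$ and $\lambda=1/(3-u)$. Define $\Pi_1$ and $\Pi_2$ by the following masses.

| $(P,Q)$ | $(u,0)$ | $(0,u)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| $\Pi_1$ | $\lambda$ | $\lambda(1-u)$ | $\lambda u^2$ | $\lambda(1-u^2)$ |
| $\Pi_2$ | $\lambda(1-u)$ | $\lambda$ | $\lambda u^2$ | $\lambda(1-u^2)$ |

Both have $\mathrm E(P-Q)^2=\lambda u^2(3-u)=\tau$.

Split each $N_j$ according to $(P,Q)$ and the test bit. The parts with test bit 0 that come from $(u,0)$, $(0,u)$ and $(0,0)$ are identical for $j=1,2$. Two parts remain.

- The first has mass $\lambda u$ and test bit 1. Its parameters are $(u,0)$ under $N_1$ and $(0,u)$ under $N_2$. When these are coupled, each training bit differs with conditional probability $u$.
- The second has mass $\lambda u^2$ and parameters $(1,0)$. Only the test bit differs.

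This couples $N_1$ and $N_2$ so that every bit differs with probability $\lambda u^2$. For $N=(N_1+N_2)/2$, we may therefore take
$$e_1=e_2=\frac{\lambda u^2}2=\frac{\tau}{6-2\sqrt\tau}.$$
Now apply Lemma A.2 and (A.7).

(b) Put $\lambda=16\tau/9\le1$. Let $\Pi_1$ give mass $\lambda/2$ to each of $(3/4,0)$ and $(1/4,1)$, and mass $1-\lambda$ to $(0,0)$. Let $\Pi_2$ be its image under the exchange of $P$ and $Q$. Both have $\mathrm E(P-Q)^2=\tau$. The law $N_2$ is the image of $N_1$ under the exchange of the two training classes. So it suffices to transform $N_1$ into a law invariant under this exchange, changing each bit with probability $\tau/6$.

Leave the part coming from $(0,0)$ unchanged. In the other part, let $i$ and $i'$ count the training bits of classes 1 and 2 that differ from the test bit. The first line below gives the conditional law of $(i,i')$, in units of $1/64$.

| $(i,i')$ | $(0,2)$ | $(2,0)$ | $(1,2)$ | $(1,0)$ | $(0,0)$ | $(1,1)$ | $(2,2)$ |
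|---|---|---|---|---|---|---|---|
| before | 27 | 9 | 18 | 6 | 1 | 0 | 3 |
| after | 21 | 21 | 0 | 0 | 1 | 12 | 9 |

The second line results from the following moves.

- Move 6 units from $(0,2)$ to $(2,0)$ by flipping the test bit.
- Move 6 units from $(1,0)$ to $(2,0)$, and 6 units from $(1,2)$ to $(2,2)$, by flipping the class 1 bit that agrees with the test bit.
- Move 12 units from $(1,2)$ to $(1,1)$ by flipping a uniformly chosen class 2 bit.

Each of the five bits is flipped with overall probability $6\lambda/64=\tau/6$.

Before and after the moves, this part of the law is invariant under permutations within classes and under complementing all five bits. A law with these invariances is determined by the distribution of $(i,i')$. The final distribution of $(i,i')$ is symmetric, so the final law is invariant under the exchange of classes. Lemma A.2 gives $\varepsilon^*(\tau)\le\tau/6$.

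(c) Suppose that $m_2\le1$, so a short column has at most one training bit of class 2. Fix $0<t<\min\{c/4,1/2\}$. Let $\Pi_2$ be the point mass at $(1/2,1/2+t)$. Under $\Pi_1$, let $P=1/2$, and let $Q\in\{0,1\}$ have mean $1/2+t$. The limits of $\bar\tau_p$ for the types $\Pi_1$ and $\Pi_2$ are $1/4$ and $t^2$.

Both $N_1$ and $N_2$ have independent bits, and they differ only in the mean of the test bit. With $N=N_2$, we have $e_1=t$ and $e_2=0$. Apply Lemma A.2 with $\varepsilon_1\in(t,c/4)$ and $\varepsilon_2\in(0,ct^2)$. The case $m_1\le1$ is symmetric. □

### Proof of Proposition 3.6

(a) Let $\bar T_{jj'}$ be the average of $\bar h_p$ over pairs of distinct training rows from classes $j$ and $j'$. Let $\bar L_j$ be the average of $w(\cdot,\cdot;\mathbf Z)$ over the pairs in class $j$. The rules $\delta_1$ and $\delta_2$ select class 1 when, respectively,
$$\bar L_2-\bar L_1>0,$$
$$(\bar T_{11}-2\bar T_{12}+\bar T_{22})(\bar L_2-\bar L_1)+(\bar T_{22}-\bar T_{11})(\bar L_1+\bar L_2+2\bar T_{12})>0.$$

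By reflection, $\mathrm Eh(X_{11},X_{21})=\mathrm Eh(Y_{11},Y_{21})$; call this value $a$. Put $\tau=\bar\tau_p>0$, $\sigma^2=1/4-a$ and $q=1/n_2$. After the replacement, the law of large numbers and $h(u,u)=1/4$ give
$$\bar T_{11}\to a,\qquad\bar T_{22}\to a-q\tau,\qquad\bar T_{12}\to a-(1-q)\tau/2,$$
$$\bar L_1\to-a,\qquad\bar L_2\to-a+(1-2q)\tau-2q\sigma^2.$$
The two discriminants therefore converge to
$$(1-2q)\tau-2q\sigma^2\qquad\text{and}\qquad\{(1-2q)^2+q^2\}\tau^2-2q(1-3q)\sigma^2\tau.$$
As $\theta\to0$, we have $\tau\to0$ and $\sigma^2\to1/6$. Since $q\le1/4$, both limits are negative for small $\theta$.

(b) Let $P=C(\theta,1)$ and $Q=C(-\theta,1)$. Their total variation distance is $t=(2/\pi)\tan^{-1}\theta$. Put $G_+=P^{\otimes n_1}\otimes Q^{\otimes n_2}$ and $G_-=Q^{\otimes n_1}\otimes P^{\otimes n_2}$.

The adversary multiplies the columns by independent uniform signs. According to the class of $\mathbf Z$, the signed columns are i.i.d. with law
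$$N_1=\tfrac12(P\otimes G_++Q\otimes G_-)\qquad\text{or}\qquad N_2=\tfrac12(Q\otimes G_++P\otimes G_-).$$
Since $N_1-N_2=\frac12(P-Q)\otimes(G_+-G_-)$, these laws are within $nt^2$ in total variation. They also have the same training marginal. A maximal coupling conditional on the training entries thus turns either law into $(N_1+N_2)/2$. It changes only the test entry, and does so with probability at most $nt^2/2\le2n\theta^2/\pi^2$.

The adversary applies this coupling to every column and then removes the signs. It exceeds its budget with probability $o(1)$, in which case it does nothing. Removing the signs does not affect a sign invariant classifier. Hence the two conditional error probabilities sum to at least $1-o(1)$.

(c) Let $C,C'$ be independent standard Cauchy variables. Then
$$\mathrm Eg(X_{11})=\mathrm P[C-C'\le\theta]=\tfrac12+\tfrac1\pi\tan^{-1}(\theta/2),$$
and $\mathrm Eg(Y_{11})=1-\mathrm Eg(X_{11})$. By Lemma 2.1, $D_p^-=\bar W_p\ge(2/\pi)\tan^{-1}(\theta/2)$. Theorem 3.2(b) now applies. □
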